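# Truncated Distance Kernels for Data of Low Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the truncated similarity $(1-|x-y|/s)_+^\nu$, which gives sparse kernel matrices, is positive semi-definite (p.s.d.). On the whole of $\mathbb R^n$ the exponent must grow linearly with $n$. We prove that on any subset of a Hilbert space with doubling dimension $D$ it is enough that $\nu\ge C(D+1)$, where $C$ is an absolute constant. This holds for every threshold $s$ and every ambient dimension. In particular, an exponent of order $\log N$ suffices for any $N$ points, and this order is optimal. Similar results hold for Wendland's kernels and for the square root of the Canberra distance. Conversely, if any two points of the set are joined within it by a curve at most $L$ times as long as their distance, then the least valid exponent $\nu\ge1$ is comparable to $D+1$, with constants depending only on $L$.

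## 1 Introduction

A kernel method needs a similarity measure whose matrices are p.s.d. For large data sets one would also like distant observations to have similarity exactly zero, so that these matrices are sparse. The two requirements are hard to meet together.

On the real line there is no conflict. Belanche et al. (2007) obtain the truncated similarity $(1-|x-y|/s)_+$ as the overlap of two intervals. They then mix over $s$, as in the criterion of Pólya (1949), to prove that the Canberra similarity is p.s.d. Their kernels on vectors are built one coordinate at a time. If the Euclidean distance between the vectors is itself truncated, the similarity must be raised to a power of at least $(n+1)/2$ in $\mathbb R^n$. In an infinite-dimensional Hilbert space no continuous non-zero radial kernel has bounded support (Schoenberg (1938)).

These restrictions concern kernels that are valid on the whole space. Data with many variables usually occupy a much smaller set. On which sets is a truncated distance a valid kernel, and what determines the exponent?

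We show that for every subset $X$ of a Hilbert space an exponent proportional to the *doubling dimension* of $X$, plus one, is sufficient. No smoothness of $X$ and no separation between its points is assumed. The kernel is evaluated on the true distances and nothing is added to its diagonal. For $N$ arbitrary points, the exponent $N/2$ obtained from their affine span drops to $O(\log N)$. We also prove a converse for sets whose points are joined by short curves. Such a set satisfies a Pólya criterion of some finite order if and only if its doubling dimension is finite.

Section 2 contains the definitions and earlier work, and Section 3 explains what the results mean for data. In Section 4 we build a partition of unity from random projections. Section 5 uses it to compare Gaussian kernels with complex and real parameters. The main theorem is proved in Section 6 and its converse in Section 7. Section 8 derives further kernels on real vectors.

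## 2 Truncated kernels and intrinsic dimension

Let $H$ be a real Hilbert space with norm $|\cdot|$. We consider the kernels $\varphi_{\nu,\kappa}(|x-y|/s)$, $s>0$, where

$$\varphi_{\nu,0}(r)=(1-r)_+^\nu,\qquad \varphi_{\nu,\kappa}(r)=\frac1{\Gamma(\kappa)}\int_0^\infty h^{\kappa-1}\varphi_{\nu,0}\big(\sqrt{r^2+h}\big)\,dh\quad(\kappa>0). \tag{1}$$

All these functions vanish for $r\ge1$. The first is Askey's function. For integer $\kappa$ the second is a multiple of the function of Wendland (1995), and $\kappa$ controls its smoothness at the origin.

**Definition 1 (doubling dimension).** *For a metric space $X$, $\dim X$ is the least $D\ge0$ such that every bounded $Y\subset X$ is a union of at most $2^D$ sets of diameter at most half that of $Y$. If there is no such $D$, then $\dim X=\infty$.*

This is a standard measure of intrinsic dimension (Gupta et al. (2003)). It is invariant under rescaling and does not increase on passing to a subset. We write $B(a,R)$ for the closed ball in $X$. An *$r$-net* is a maximal subset with mutual distances greater than $r$. If $\dim X\le D$ and $R\ge r$, repeated halving shows that

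$$\text{an } r\text{-net has at most } (4R/r)^D \text{ points in any ball of radius } R. \tag{2}$$

On $\mathbb R^n$ the kernels (1) are p.s.d. exactly when $\nu\ge(n+1)/2+\kappa$ (Askey (1973), Zastavnyi and Trigub (2002)). Related criteria are known for spheres (Gneiting (2013), see also Ge (2026)) and for trees with finitely many leaves (Anderes et al. (2020)). They rest on harmonic analysis in the space or on an exact embedding in a finite-dimensional normed space. We know of no earlier criterion in terms of doubling dimension.

The question is not settled by dimension reduction. The projection of Johnson and Lindenstrauss (1984) distorts the distances, while the least eigenvalue of a kernel matrix can be arbitrarily close to zero. Moreover, a recent preprint gives a doubling subset of Hilbert space with no bi-Lipschitz embedding in any $\mathbb R^n$ (OpenAI (2026)). We do use random projections, but only to construct cut-off functions. The estimates needed for this, Lemmas 1 and 2, follow the method of Indyk and Naor (2007).

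## 3 Semantics and applicability

Any $N$ points have doubling dimension at most $\log_2N$. The vectors of $\mathbb R^n$ with at most $m$ non-zero entries form a union of $\binom nm$ subspaces, and so have doubling dimension $O(m\log(en/m))$. In both cases the exponent that we require can be far smaller than the number of variables.

Some dependence on $N$ cannot be avoided. Take the origin and $N-1$ orthonormal vectors, with $s=\sqrt2$ and $\kappa=0$. Distinct unit vectors have similarity zero, and each has similarity $(1-1/\sqrt2)^\nu$ with the origin. The matrix is p.s.d. only if $(N-1)(1-1/\sqrt2)^{2\nu}\le1$, which forces

$$\nu\ge0.4\ln(N-1). \tag{3}$$

For large $\nu$ the truncated kernel resembles the exponential kernel $e^{-\nu|x-y|/s}$. A small change in the entries can still destroy the p.s.d. property when the data contain tight clusters. We therefore compare the error with the kernel as a quadratic form. This comparison also shows that, for integer exponents in our range, the sparse kernel and the exponential kernel define the same space of functions on the data.

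## 4 A partition of unity from random projections

In this section and the next, $X$ is a finite subset of some $\mathbb R^n$, $D\ge2$ is an integer with $\dim X\le D$, and $k=16D$. We fix a 1-net $A$ of $X$. The letter $C$ denotes absolute constants, which may change from line to line.

For Hermitian kernels, $K\preceq K'$ means that $K'-K$ is p.s.d. Products of kernels are entrywise. By Schur's theorem, inequalities between p.s.d. kernels may be multiplied. For a function $u$ we write $[u]$ for the kernel $u(x)\overline{u(y)}$. The Cauchy–Schwarz inequality gives

$$u=\int h(\omega)u_\omega\,d\omega\quad\Longrightarrow\quad[u]\preceq\Big(\int|h|^2d\omega\Big)\int[u_\omega]\,d\omega. \tag{4}$$

Let $g_z(x,y)=e^{-z|x-y|^2}$. A *mixture* is a kernel $K=\int g_\sigma\,d\eta(\sigma)$, given together with a positive measure $\eta$ on $[0,\infty)$. Its *size* is

$$\|K\|=\int(1+\sigma/k)^D\,d\eta(\sigma).$$

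Sizes add under sums. Also $\|KK'\|\le\|K\|\,\|K'\|$ and $K(x,x)\le\|K\|$.

Let $G$ be a $k\times n$ matrix of independent standard Gaussian variables. For $a\in X$ put

$$M(a,R)=\max_{x\in B(a,R)}|G(x-a)|,\qquad \varrho(a,R)=M(a,R)+2\sqrt k.$$

**Lemma 1.** *There is an absolute constant $t_0$ such that $\mathbb P\big(M(a,R)>tR\sqrt k\big)\le e^{-kt^2/256}$ for all $t\ge t_0$. Consequently $\mathbb E\,e^{2\sqrt k\varrho(a,R)}\le C_R^k$, where $C_R$ depends only on $R$.*

PROOF. Let $N_0=\{a\}$, and for $j\ge1$ let $N_j$ be a $2^{-j}R$-net of $B(a,R)$. For large $j$ this is the whole ball. Link each point of $N_j$ to a point of $N_{j-1}$ within distance $2^{1-j}R$. By (2) there are at most $2^{(j+2)D}$ links at level $j$.

Gaussian concentration gives $\mathbb P(|Gu|>\tau\sqrt k|u|)\le e^{-k\tau^2/8}$ for $\tau\ge2$. Apply this to each link of level $j$ with $\tau=tj/4$. If none of these events occurs, then $M(a,R)\le tR\sqrt k$, because $\sum_jj2^{1-j}=4$. The probability that one of them occurs is at most

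$$\sum_{j\ge1}2^{(j+2)D}e^{-kt^2j^2/128}\le e^{-kt^2/256}$$

for $t\ge t_0$. Integration of this tail bound gives the second statement. ∎

We now introduce the cut-off functions. Let $\beta$ be the uniform probability density on the ball of radius $\sqrt k$ about the origin of $\mathbb R^k$, and let $\psi=\beta*\beta$. This is the overlap of two balls, also called Euclid's hat (Gneiting (1999)). For $\omega=(G,v)$ with $v\in\mathbb R^k$, put $d\omega=d\mathbb P(G)\,dv$ and

$$\psi_\omega(x)=\psi(Gx-v),\qquad S_\omega=\{x\in X:|Gx-v|\le2\sqrt k\}.$$

Then $\psi_\omega$ vanishes on $X\setminus S_\omega$, and $\int\psi_\omega(x)\,d\omega=1$. By Plancherel's formula,

$$K_0:=\int[\psi_\omega]\,d\omega=(2\pi)^{-k}\int_{\mathbb R^k}\hat\beta(\xi)^4\,g_{|\xi|^2/2}\,d\xi,$$

so $K_0$ is a mixture. With $r=\sqrt k|\xi|$ we have

$$\hat\beta(\xi)=(k/2)!\,(2/r)^{k/2}J_{k/2}(r)=\prod_{i\ge1}\big(1-r^2/j_i^2\big), \tag{5}$$

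where the $j_i$ are the positive zeros of the Bessel function $J_{k/2}$. We use the classical facts $|J_{k/2}|\le1$ on the real line, $j_i>k/2$ and $\sum_ij_i^{-2}=1/(2k+4)$ (Watson (1944)).

The first of these gives $|\hat\beta(\xi)|\le\min\{1,(\sqrt k/|\xi|)^{k/2}\}$. A ball of radius $\varrho$ in $\mathbb R^k$ has volume at most

$$(5\varrho/\sqrt k)^k\le5^ke^{\sqrt k\varrho}. \tag{6}$$

Since $2D=k/8$, integration in polar coordinates now gives $\|K_0\|\le C^k$.

For $b\in A$ let $\Omega_b$ be the set of $\omega$ for which $S_\omega$ meets $B(b,1)$. On this set $|v-Gb|\le\varrho(b,1)$. By (6), Lemma 1 and the Cauchy–Schwarz inequality, every event $E$ depending only on $G$ satisfies

$$\operatorname{meas}(\Omega_b\cap E)\le C^k\,\mathbb P(E)^{1/2}. \tag{7}$$

The sets $S_\omega$ can be large, since $G$ may bring distant points together. The next lemma shows that this is rare.

**Lemma 2.** *Let $R_0\ge\max\{4,2t_0^2\}$. The set of $\omega\in\Omega_b$ with $\operatorname{diam}S_\omega>R_0$ has measure at most $(CR_0^{-1/8})^k$.*

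PROOF. For such an $\omega$ there is $x\in S_\omega$ with $R<|x-b|\le2R$, for some $R$ in the sequence $R_0/2,R_0,2R_0,\dots$ Choose $b'\in A$ with $|x-b'|\le1$. Since $S_\omega$ also meets $B(b,1)$,

$$R/2\le|b'-b|\le3R,\qquad |G(b'-b)|\le4\sqrt k+M(b,1)+M(b',1). \tag{8}$$

Fix $R$ and $b'$. By Lemma 1, the probability that $M(b,1)$ or $M(b',1)$ exceeds $\sqrt{Rk}$ is at most $2e^{-kR/256}$. If neither does, (8) forces the standard Gaussian vector $G(b'-b)/|b'-b|$ to have length at most $12\sqrt{k/R}$. By (6) this has probability at most $(60/\sqrt R)^k$. Hence (8) has probability at most $(C/\sqrt R)^k$.

For each $R$ there are at most $(12R)^{k/16}$ choices of $b'$. Summing over $R$, we find that (8) holds for some $R$ and $b'$ with probability at most $(CR_0^{-1/4})^k$. Now apply (7). ∎

**Theorem 1.** *There are an absolute constant $R_1$, functions $\chi_a\ge0$ on $X$ $(a\in A)$ and a mixture $K_*$ with $\|K_*\|\le C^k$, such that $\chi_a$ vanishes outside $B(a,R_1)$ and*

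$$\sum_{a\in A}\chi_a=1,\qquad\sum_{a\in A}[\chi_a]\preceq K_*.$$

PROOF. *First step.* Call $\omega$ *bad* if $\operatorname{diam}S_\omega>R_0$, and *good* otherwise. Put $R_1=R_0+1$. The ball $B(a,R_1)$ is covered by at most $(8R_0)^{k/16}$ balls $B(b,1)$ with $b\in A$. By Lemma 2, the bad $\omega$ for which $S_\omega$ meets $B(a,R_1)$ have measure at most $\varepsilon=(CR_0^{-1/16})^k$. Since $\|K_0\|\le C^k$, we can fix an absolute constant $R_0$ such that $\varepsilon\|K_0\|\le1/4$.

*Second step.* Let $\rho=\int_{\rm bad}\psi_\omega\,d\omega$. By (4), $[\rho]\preceq\varepsilon K_0$ on each ball $B(a,R_1)$. The diagonal entries give $0\le\rho\le1/2$ on $X$. Applying (4) to the geometric series, we get on each of these balls

$$\Big[\frac1{1-\rho}\Big]\preceq2\sum_{m\ge0}2^m[\rho]^m\preceq K_1:=2\sum_{m\ge0}(2\varepsilon K_0)^m. \tag{9}$$

The mixture $K_1$ does not depend on $a$, and $\|K_1\|\le4$.

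*Third step.* Split the good $\omega$ with $S_\omega\ne\emptyset$ into disjoint measurable sets $\Omega_a'\subset\Omega_a$. Put

$$\theta_a=\int_{\Omega_a'}\psi_\omega\,d\omega,\qquad\chi_a=\frac{\theta_a}{1-\rho}.$$

These functions vanish outside $B(a,R_1)$, and $\sum_a\theta_a=1-\rho$. By (7), $\operatorname{meas}\Omega_a'\le C^k$. Hence (4) and the disjointness of the $\Omega_a'$ give $\sum_a[\theta_a]\preceq C^kK_0$.

By (9), $[\chi_a]\preceq[\theta_a]K_1$ on $B(a,R_1)$. Both sides vanish when either argument leaves this ball, so the inequality holds on $X$. Summing over $a$ proves the theorem with $K_*=C^kK_0K_1$. ∎

The same cut-offs also represent exponentials of the squared distance on each ball.

**Lemma 3.** *Let $a\in A$, let $\alpha$ be complex with $|\alpha|\le4k$, and let $u(x)=e^{\alpha|x-a|^2}$. Then $[u]\preceq C^kK_0^{128}$ on $B(a,R_1)$.*

PROOF. By taking 128th powers, it is enough to prove $[u]\preceq C^kK_0$ when $|\alpha|\le k/32$. Choose $\zeta$ with $\zeta^2=2\alpha$, so that $|\zeta|\le\sqrt k/4$. By (5),

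$$\gamma:=\int e^{\zeta v_1}\beta(v)\,dv=\prod_i\big(1+k\zeta^2/j_i^2\big).$$

Each $k|\zeta|^2/j_i^2$ is at most $1/4$, and therefore $|\gamma|\ge\exp(-2k|\zeta|^2\sum_ij_i^{-2})\ge e^{-k/16}$. Integrating first in $v$ and then in $G$,

$$\int e^{\zeta(v-Ga)_1}\psi_\omega(x)\,d\omega=\gamma^2\,\mathbb E\,e^{\zeta(G(x-a))_1}=\gamma^2u(x).$$

For $x\in B(a,R_1)$ only the region $|v-Ga|\le\varrho(a,R_1)$ contributes. Let $h(\omega)=\gamma^{-2}e^{\zeta(v-Ga)_1}$ in this region and $h=0$ elsewhere. By (6) and Lemma 1,

$$\int|h|^2d\omega\le e^{k/4}\,5^k\,\mathbb E\,e^{\frac32\sqrt k\varrho(a,R_1)}\le C^k.$$

The claim follows from (4). ∎

## 5 Comparison of Gaussian kernels

Fix real coefficients $c_x$, $x\in X$, and write

$$Q(K)=\sum_{x,y\in X}c_xc_yK(x,y),\qquad\mathcal E(z)=Q(g_z).$$

For real $\sigma>0$ we have $\mathcal E(\sigma)\ge0$, with strict inequality unless all $c_x$ vanish. In $\mathbb R^n$ the Fourier transform bounds $\mathcal E$ at complex points by its values at real points, with a loss exponential in $n$. The following result replaces $n$ by $D$.

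**Theorem 2.** *If $\operatorname{Re}z>0$ and $\Lambda\ge4|z|^2/\operatorname{Re}z$, then*

$$|\mathcal E(z)|\le\Big(\frac{C\Lambda}{\operatorname{Re}z}\Big)^{D/2}\int_1^\infty\mathcal E(\Lambda u)\,u^{-D}\,du.$$

PROOF. *First step.* The statement is invariant under rescaling of $X$, so we may assume $\Lambda=k$. Put $t=\operatorname{Re}z$. Then $t\le|z|\le k/4$. With the functions of Theorem 1,

$$\mathcal E(z)=\sum_{a,b\in A}\mathcal E_{ab},\qquad\mathcal E_{ab}=\sum_{x,y}c_x\chi_a(x)\,c_y\chi_b(y)\,g_z(x,y).$$

Fix $a,b$ and write $x'=x-a$, $y'=y-b$. Then

$$g_z(x,y)=e^{-z|a-b|^2}\;e^{-2z\langle a-b,x'\rangle-z|x'|^2}\;e^{-2z\langle b-a,y'\rangle-z|y'|^2}\;e^{2z\langle x',y'\rangle}.$$

Expand the last factor as $\sum_m(2z)^m\langle x'^{\otimes m},y'^{\otimes m}\rangle/m!$ and apply the Cauchy–Schwarz inequality. This separates the sums over $x$ and $y$ and replaces $(2z)^m$ by $(2|z|)^m$. Since $e^{2|z|\langle p,q\rangle}=e^{|z||p|^2}e^{|z||q|^2}g_{|z|}(p,q)$, the result is

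$$|\mathcal E_{ab}|\le e^{-t|a-b|^2}\,Q\big([\chi_aU_{ab}]\,g_{|z|}\big)^{1/2}\,Q\big([\chi_bU_{ba}]\,g_{|z|}\big)^{1/2}, \tag{10}$$

where $U_{ab}(x)=\exp\big(-2z\langle a-b,x-a\rangle+(|z|-z)|x-a|^2\big)$.

*Second step.* Let $\lambda\in[k,2k]$ and write $U_{ab}=U'U''$, with

$$U'(x)=e^{-2z\langle a-b,x'\rangle-\lambda|x'|^2},\qquad U''(x)=e^{(\lambda+|z|-z)|x'|^2}.$$

For any complex vector $\zeta$, the same tensor expansion and the Cauchy–Schwarz inequality show that the kernel $e^{\langle\zeta,p\rangle}\overline{e^{\langle\zeta,q\rangle}}$ is $\preceq e^{|\zeta|^2/(2\lambda)}e^{2\lambda\langle p,q\rangle}$. Taking $\zeta=-2z(a-b)$ and using $\lambda\ge4|z|^2/t$, we get

$$[U']\preceq e^{2|z|^2|a-b|^2/\lambda}g_\lambda\preceq e^{t|a-b|^2/2}g_\lambda.$$

Lemma 3 applies to $U''$ on the support of $\chi_a$. Thus (10) becomes

$$|\mathcal E_{ab}|\le C^ke^{-t|a-b|^2/2}N_aN_b,\qquad N_a^2=Q\big([\chi_a]\,K_0^{128}\,g_{\lambda+|z|}\big).$$

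*Third step.* Put $R=\sqrt{k/t}\ge2$. By (2), for every $a\in A$,

$$\sum_{b\in A}e^{-t|a-b|^2/2}\le\sum_{j\ge1}(4jR)^De^{-k(j-1)^2/2}\le2(4R)^D.$$

We use $2N_aN_b\le N_a^2+N_b^2$ and then Theorem 1 to obtain

$$|\mathcal E(z)|\le C^kR^D\,Q\big(K_*K_0^{128}g_{\lambda+|z|}\big)=C^kR^D\int\mathcal E(\lambda+|z|+\sigma)\,d\eta(\sigma).$$

Here $\eta$ is the measure of the mixture $K_*K_0^{128}$, which has size at most $C^k$ and does not depend on $\lambda$.

Finally, average over $\lambda\in[k,2k]$. If $ku=\lambda+|z|+\sigma$, then $1\le u\le3(1+\sigma/k)$. Therefore

$$\frac1k\int_k^{2k}\mathcal E(\lambda+|z|+\sigma)\,d\lambda\le3^D(1+\sigma/k)^D\int_1^\infty\mathcal E(ku)\,u^{-D}\,du.$$

Integration against $\eta$ completes the proof, since $k=16D$. ∎

## 6 Truncated Euclidean kernels

We first write Askey's function as a positive mixture of Gaussians plus an exponentially small mixture of complex Gaussians.

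**Lemma 4.** *Let $\ell\ge2$ be an integer, and write $z=2\ell+i\tau$. For all $r\ge0$,*

$$(1-r)_+^\ell=\int_{2\ell}^\infty e^{-\sigma r^2}m(\sigma)\,d\sigma-\frac1\pi\operatorname{Re}\int_0^\infty e^{-zr^2}F_1(z)\,d\tau, \tag{11}$$

*where the functions $m$ and $F_1$ have the following properties:*

*(a) $0<m(\sigma)\le\ell\sigma^{-3/2}$ for $\sigma\ge2\ell$, and $m(\sigma)\ge\frac14\ell e^{-\ell/12}\sigma^{-3/2}$ for $\sigma\ge24\ell$;*

*(b) $|F_1(z)|\le Ce^{-\ell/6}$ for $\tau\ge0$, and $|F_1(z)|\le(4\ell/\tau)^\ell$ for $\tau\ge1$.*

PROOF. *First step.* Let

$$F(z)=\int_0^1e^{zu}(1-\sqrt u)^\ell\,du=\int_0^1e^{zw^2}(1-w)^\ell\,2w\,dw.$$

Fourier inversion for functions of bounded variation gives, as an improper integral,

$$(1-r)_+^\ell=\frac1\pi\operatorname{Re}\int_0^\infty e^{-zr^2}F(z)\,d\tau\qquad(r>0).$$

By Cauchy's theorem $F=F_0-F_1$, where $F_0$ and $F_1$ are the integrals in $w$ along the upward vertical rays from $0$ and from $1$.

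*Second step.* On the ray $w=1+iy$ we have

$$|F_1(z)|\le2\int_0^\infty e^{2\ell(1-y^2)-2\tau y}y^\ell\sqrt{1+y^2}\,dy\le\frac{2e^{2\ell}\ell!}{(2\tau)^{\ell+1}}.$$

This gives the second bound in (b). For the first, move the path so that it runs from $1$ to $1/2$ and then vertically upwards. The function $e^{2w^2}(1-w)$ decreases on $[1/2,1]$, so the horizontal part contributes at most $(\sqrt e/2)^\ell$. The vertical part contributes at most

$$(\sqrt e/2)^\ell\int_0^\infty\big(e^{-4y^2}(1+4y^2)\big)^{\ell/2}\sqrt{1+4y^2}\,dy\le C(\sqrt e/2)^\ell.$$

Since $\sqrt e/2<e^{-1/6}$, this proves (b).

*Third step.* The binomial formula gives

$$F_0(z)=-\sum_{j=0}^\ell\binom\ell j(-i)^j\,\Gamma(1+j/2)\,z^{-1-j/2}.$$

This function is analytic in the right half-plane and tends to zero at infinity. By Jordan's lemma we may turn the path of integration in $z$ from the vertical ray at $2\ell$ to the horizontal one. We obtain (11) for $r>0$ with $m=\pi^{-1}\operatorname{Im}F_0$.

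Only odd $j$ contribute to $m$. Using $\Gamma(p+3/2)=\sqrt\pi\,(2p+1)!/(2\cdot4^pp!)$ we find

$$m(\sigma)=\frac{\ell\sigma^{-3/2}}{2\sqrt\pi}\sum_{0\le2p\le\ell-1}\frac{(-1)^p(\ell-1)!}{p!\,(\ell-1-2p)!\,(4\sigma)^p}=\frac{\ell\sigma^{-3/2}}{2\sqrt\pi}\,\frac{H_{\ell-1}(\sqrt\sigma)}{(2\sqrt\sigma)^{\ell-1}},$$

where $H_{\ell-1}$ is the Hermite polynomial. The last quotient equals $\prod_h(1-h^2/\sigma)$, taken over the positive zeros $h$ of $H_{\ell-1}$. There are at most $\ell/2$ of these, and $h^2<2\ell$ (Szegő (1975)). This proves (a). Both integrals in (11) converge absolutely, so the formula extends to $r=0$ by continuity. ∎

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $X$ be any subset of a real Hilbert space with $\dim X<\infty$, let $\kappa\ge0$, and let*

$$\nu\ge C_0(\dim X+\kappa+1).$$

*Then, for every $s>0$, the kernel $\varphi_{\nu,\kappa}(|x-y|/s)$ is p.s.d. on $X$. Its matrices on distinct points are strictly positive definite.*

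PROOF. We may assume that $X$ is finite, that $s=1$, and that the $c_x$ do not all vanish. Put $D=\lceil\dim X+\kappa+2\rceil$. We first treat an integer exponent $\ell\ge3D+2$.

The integral operator in (1) sends $e^{-zr^2}$ to $z^{-\kappa}e^{-zr^2}$. By (11) and Fubini's theorem, the kernel $W=\varphi_{\ell,\kappa}(|x-y|)$ satisfies

$$Q(W)=\int_{2\ell}^\infty\mathcal E(\sigma)\sigma^{-\kappa}m(\sigma)\,d\sigma-\frac1\pi\operatorname{Re}\int_0^\infty\mathcal E(z)z^{-\kappa}F_1(z)\,d\tau. \tag{12}$$

We compare both terms with

$$I=\int_{24}^\infty\mathcal E(\ell u)\,u^{-\kappa-3/2}\,du>0.$$

By Lemma 4(a), the first term of (12) is at least $\frac14\ell^{-\kappa}e^{-\ell/12}I$.

For the second term put $T=|z|/\ell\ge2$, and apply Theorem 2 with $\Lambda=6T^2\ell\ge24\ell$. Since $D\ge\kappa+3/2$,

$$|\mathcal E(z)|\le(CT^2)^{D/2}(6T^2)^{D-1}\int_{6T^2}^\infty\mathcal E(\ell u)u^{-D}\,du\le(CT)^{3D}I.$$

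We have $T\le9$ for $\tau\le8\ell$, and $T\le2\tau/\ell$ for $\tau\ge8\ell$. The two bounds of Lemma 4(b) give

$$\int_0^\infty T^{3D}|F_1(z)|\,d\tau\le C\ell\,9^{3D}e^{-\ell/6}+8\ell\,16^{3D}2^{-\ell}\le C^D\ell e^{-\ell/6}.$$

As $|z|^{-\kappa}\le\ell^{-\kappa}$, we arrive at

$$Q(W)\ge\ell^{-\kappa}\Big(\tfrac14e^{-\ell/12}-C^D\ell e^{-\ell/6}\Big)I\ge\tfrac18\ell^{-\kappa}e^{-\ell/12}I>0, \tag{13}$$

provided that $\ell\ge C_1D$ for a suitable absolute constant $C_1$.

Choose $C_0$ so that $\ell=\lfloor\nu\rfloor$ always meets these conditions. If $\nu$ is not an integer, the beta integral shows that $\varphi_{\nu,\kappa}(r)$ is a positive multiple of

$$\int_0^1\varphi_{\ell,\kappa}(r/s)\,s^{\ell+2\kappa}(1-s)^{\nu-\ell-1}\,ds.$$

The result for $\ell$ at every threshold then gives the result for $\nu$. ∎

The linear dependence on $\dim X$ is optimal. Indeed, $\dim\mathbb R^n$ is of order $n$, and $\mathbb R^n$ requires $\nu\ge(n+1)/2+\kappa$.

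## 7 Necessity of finite dimension

A converse needs some connectedness, because on an infinite orthonormal set every kernel $(1-|x-y|/s)_+^\nu$ is p.s.d.

**Definition 2 (quasiconvex set).** *Let $L\ge1$. A set $X\subset H$ is $L$-quasiconvex if any $x,y\in X$ are joined by a curve in $X$ of length at most $L|x-y|$.*

We use a Ramsey-type lemma, proved by the usual argument of shrinking a ball.

**Lemma 5.** *For every $\eta\in(0,1)$ there is an integer $p$ with the following property. For every integer $q\ge2$, any family of at least $q^p$ vectors in a unit ball of $H$ has $q$ members whose squared mutual distances lie in an interval of length $\eta$. Repeated vectors are allowed.*

PROOF. Put $\epsilon=\eta/6$ and $P=\lceil1/\epsilon\rceil$. Suppose that a family of $N\ge4qP$ vectors lies in a ball with centre $o$ and radius $R\le1$. Keep $N'\ge N/P$ members for which $|x-o|^2$ lies in an interval of length $\epsilon$. Join two of them by an edge when $|\langle x-o,y-o\rangle|>\epsilon$. If this graph has an independent set of size $q$, that set has the required property.

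Otherwise some vertex $x$ has at least $N'/q-1\ge N'/(2q)$ neighbours. For one choice of sign in $v=\pm(x-o)$, at least half of these neighbours $y$ satisfy $\langle y-o,v\rangle>\epsilon$. For them $|y-o-\epsilon v|^2\le R^2-\epsilon^2$. We thus have at least $N/(4qP)$ vectors in a ball whose squared radius is smaller by $\epsilon^2$.

This can happen at most $\epsilon^{-2}$ times. It is therefore enough to start with $(4qP)^{\epsilon^{-2}+2}$ vectors, and this is at most $q^p$ for some $p$ depending only on $\eta$. ∎

**Theorem 4.** *For each $L\ge1$ there are constants $C_L$ and $\theta\in(0,1)$ with the following property. Let $f$ be continuous, positive on $[0,1)$ and zero on $[1,\infty)$, with $f(0)=1$. Let $X\subset H$ be $L$-quasiconvex. If $f(|x-y|/s)$ is p.s.d. on $X$ for every $s>0$, then*

$$\dim X\le C_L\big(1+\ln(1/\mu)\big),\qquad\mu=\min_{0\le r\le1-\theta}f(r).$$

PROOF. Put $m=\lceil128L^2\rceil$, $\delta=1/(16m)$, $\theta=\delta/(32L^2)$ and $q=\lfloor16/\mu^2\rfloor+1$. Take $p$ from Lemma 5 with $\eta=\delta/(8L^2)$.

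After rescaling, let $Y\subset X$ have diameter 1. We show that $Y$ cannot contain $q^{p^m}$ points with mutual distances greater than $1/4$. It then follows that $Y$ is covered by $q^{p^m}$ sets of diameter at most $1/2$, which proves the theorem.

*First step.* Suppose that there are so many points. Join a fixed point of $Y$ to the $i$th of them by an $L$-Lipschitz curve $\gamma_i:[0,1]\to X$, and put $x_i^t=\gamma_i(t/m)$ for $t=0,\dots,m$. These points lie in a ball of radius $L$. Apply Lemma 5 successively for $t=1,\dots,m$, after scaling by $1/L$. We are left with $q$ indices such that

$$\phi_t\le|x_i^t-x_j^t|^2\le\phi_t+\delta/8\qquad(i\ne j),$$

where $\phi_t$ is the least of these squared distances. Since $\phi_0=0$ and $\phi_m>1/16$, some $t$ has $\phi_{t+1}\ge\phi_t+\delta$. Write $x_i=x_i^t$, $y_i=x_i^{t+1}$ and $s^2=\phi_{t+1}$. Then $0<s\le2L$ and $|y_i-x_i|^2\le L^2/m^2\le\delta/8$.

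*Second step.* For $i\ne j$,

$$|x_i-y_j|^2+|x_j-y_i|^2=|x_i-x_j|^2+|y_i-y_j|^2+2\langle y_i-x_i,y_j-x_j\rangle\le2s^2-\delta/2.$$

So one of the two distances on the left is at most $\sqrt{s^2-\delta/4}\le(1-\theta)s$.

Let $K=f(|x-y|/s)$. This kernel is p.s.d. with unit diagonal, so $0\le K\le1$. Also $K(y_i,y_j)=0$ for $i\ne j$. The Cauchy–Schwarz inequality for $K$ gives

$$\Big(\frac{q^2\mu}4\Big)^2\le\Big(\sum_{i,j}K(x_i,y_j)\Big)^2\le\sum_{i,j}K(x_i,x_j)\sum_{i,j}K(y_i,y_j)\le q^3.$$

Hence $q\le16/\mu^2$, contrary to the choice of $q$. ∎

For $f(r)=(1-r)_+^\nu$ we have $\mu=\theta^\nu$. Theorems 3 and 4 therefore combine as follows.

**Theorem 5.** *Let $X\subset H$ be $L$-quasiconvex. Let $\nu(X)\in[1,\infty]$ be the infimum of the exponents $\nu\ge1$ for which $(1-|x-y|/s)_+^\nu$ is p.s.d. on $X$ for every $s>0$. Then*

$$c_L(\dim X+1)\le\nu(X)\le C_0(\dim X+1),$$

*where $c_L>0$ depends only on $L$. In particular, $\nu(X)$ is finite if and only if $\dim X$ is finite.*

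## 8 Kernels defined on real vectors

We collect some consequences of Theorem 3. The first follows from $\dim X\le\log_2N$ and from (3).

**Proposition 1.** *For any $N$ points in a Hilbert space and any $s>0$, the matrix with entries $(1-|x_i-x_j|/s)_+^\nu$ is p.s.d. if $\nu\ge C_0(\log_2N+1)$. No exponent below $0.4\ln(N-1)$ has this property.*

The next one extends Pólya's criterion. Convexity is replaced by a number of sign conditions proportional to the intrinsic dimension.

**Proposition 2.** *Let $X\subset H$, and let $\ell\ge C_0(\dim X+1)$ be an integer. If $f$ is continuous on $[0,\infty)$ and $(-1)^jf^{(j)}\ge0$ on $(0,\infty)$ for $0\le j\le\ell+1$, then $f(|x-y|)$ is p.s.d. on $X$.*

PROOF. By Williamson (1956), such a function has the form $f(r)=\int_{[0,\infty)}(1-tr)_+^\ell\,d\eta(t)$ with $\eta$ a finite positive measure. Each function under the integral gives a p.s.d. kernel by Theorem 3. ∎

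We now compare the truncated kernels with the Matérn kernel of smoothness $\kappa+1/2$. Up to a constant factor this is

$$M_\kappa=\int_0^\infty g_\sigma\,\sigma^{-\kappa-3/2}e^{-1/(4\sigma)}\,d\sigma.$$

For $\kappa=0$ it is a multiple of $e^{-|x-y|}$.

**Proposition 3.** *Let $X\subset H$, let $\ell\ge C_0(\dim X+\kappa+1)$ be an integer, and let $W=\varphi_{\ell,\kappa}(|x-y|)$. There is a constant $B$, depending only on $\ell$ and $\kappa$, such that $B^{-1}M_\kappa\preceq W\preceq BM_\kappa$ on $X$. Hence the two kernels have the same reproducing kernel Hilbert space on $X$, with equivalent norms.*

PROOF. We keep the notation of the proof of Theorem 3 and allow constants to depend on $\ell$ and $\kappa$. Recall that $D\le\ell$. Clearly $I$ is at most a constant times $Q(M_\kappa)$. For $0<\sigma\le24\ell$, Theorem 2 with $\Lambda=96\ell$ bounds $\mathcal E(\sigma)$ by a constant times $\sigma^{-D/2}I$. This bound is integrable against $\sigma^{-\kappa-3/2}e^{-1/(4\sigma)}$, so $Q(M_\kappa)$ and $I$ are comparable.

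The lower bound for $W$ now follows from (13). For the upper bound, the first term of (12) is at most a constant times $Q(M_\kappa)$ by Lemma 4(a), and the second is at most a constant times $I$. ∎

Finally we return to the distances of Belanche et al. (2007). For vectors with $n$ components let

$$d(\mathbf x,\mathbf y)=\sum_{j=1}^n\frac{d_j(x_j,y_j)}{\sigma_j},\qquad\sigma_j>0,$$

where each $d_j$ is either the truncated distance $\min\{1,|x_j-y_j|\}$ or, for a positive variable, the Canberra distance $|x_j-y_j|/(x_j+y_j)$.

**Proposition 4.** *Let $X$ be a set of vectors with doubling dimension $D$ for the distance $d$. If $\nu\ge C_0(2D+\kappa+1)$, then*

$$K(\mathbf x,\mathbf y)=\varphi_{\nu,\kappa}\Big(\sqrt{d(\mathbf x,\mathbf y)/s}\Big)$$

*is p.s.d. on $X$ for every $s>0$, whatever the number $n$ of variables. It vanishes when $d(\mathbf x,\mathbf y)\ge s$.*

PROOF. Each $1-d_j$ is p.s.d. with unit diagonal, by Theorems 1 and 2 of Belanche et al. (2007). So $d_j$ is a squared Hilbert distance, and the same is true of $d$. Halving diameters twice for $d$ halves them for $\sqrt d$. Hence $X$ has doubling dimension at most $2D$ for $\sqrt d$, and Theorem 3 applies. ∎

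## 9 Conclusions

On a subset of a Hilbert space, the exponent needed to make a truncated distance a valid kernel is bounded in terms of the doubling dimension alone. The bound is linear, and it has the right order for every quasiconvex set with a given constant $L$. Sparse kernel matrices can therefore be built on the true distances, with an exponent that does not depend on the number of variables.

The constant $C_0$ produced by our proof is large, and we have not tried to optimize it. Its best value remains open. We also leave open whether the square root in Proposition 4 can be removed.
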